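# Stratifying Job Seekers by Their Biases: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crépon, Frot and Gaillac (2026) form $K$ groups of job seekers by averaging a bias signal over $M$ quantile bins, sorting the averages, and applying ordered $k$-means. They show that the resulting estimator converges to the best $K$-step approximation of the conditional bias when $M\to\infty$ and $M^2/n\to0$. We give a short, self-contained proof. Rounding the sorted averages to the levels of the target produces a feasible $k$-means competitor, so one comparison replaces both the analysis of the discretized population problem and the uniform convergence of the criterion. The proof covers population and empirical quantile bins and uses only a second moment. For bounded signals, a variant shows that $M/n\to0$ suffices, and this condition cannot be relaxed in general.

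## 1 Introduction

A job seeker's bias about reemployment is never observed, but the gap between the reported probability and the realized outcome is an unbiased signal of it. Crépon, Frot and Gaillac (2026) use this signal to cut the range of a machine-learning score into $K$ groups whose average biases differ as much as possible. Their theoretical result, Proposition 5.1, states that the procedure consistently estimates the best $K$-step approximation of the conditional bias.

Their proof, in their Appendix G, passes through an intermediate object: the best population partition whose thresholds lie on the quantile grid. They show that it approaches the unrestricted optimum, using quantile coordinates, the existence of optimal quantizers, and continuity of the error in the thresholds. They then show that the estimator performs as well as it does, using uniform convergence of the criterion over all grid partitions and an argmax argument.

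The first contribution of this paper is a proof that needs neither of these two stages. Round each sorted bin average to the nearest of the $K$ levels of the target. The result is constant on bins and has at most $K$ steps, so the estimator fits the sorted averages at least as well as it does. By construction, it fits them at least as well as the target does. The triangle inequality then reduces the problem to the consistency of the sorted averages.

Two ingredients of the original argument remain: control of the bin averages, and separation of the unique optimum from other step functions. We prove each in a few lines. No result on quantization, rearrangement, exponential concentration or extremum estimation is invoked.

The second contribution is separate from the short proof and concerns the number of bins. When the signal is bounded, as it is for reemployment biases, $M^2/n\to0$ can be weakened to $M/n\to0$. An example shows that the weaker condition is sharp.

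**Organization of the paper.** After a review of earlier work, Section 2 defines the target and the estimator. Section 3 states the two results, and Section 4 discusses their scope. The short proof is in Appendix A, and the proof of the extension is in Appendix B.

## Related literature

The estimator and the consistency result are due to Crépon et al. (2026), who build on Chernozhukov et al. (2025). We know of no other proof of their proposition. Kim et al. (2024) and Montiel Olea et al. (2026) study related procedures that apply $k$-means to estimated causal quantities.

The tools we combine are classical. Rounding to the nearest level is the nearest-neighbor rule of quantization (Lloyd, 1982), and the contiguity of optimal one-dimensional groups goes back to Fisher (1958). Grelier and San Martín (2022) use the same rounding to construct best approximations with at most $K$ values.

The closest general argument is the stability of optimal quantizers under Wasserstein perturbations (Pollard, 1982; Graf and Luschgy, 2000). With equal bin masses, inequality (4) below is a version for step functions of inequality (2.1) in Liu and Pagès (2018). Our observation is that, for this estimator, the rounded function automatically respects both the grid and the order constraint.

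Finally, the fact that sorting improves an estimate of a monotone function is developed by Chernozhukov et al. (2009). The exchange argument in Appendix B is that of Hardy et al. (1952, Chapter X). Deducing separation from uniqueness and compactness is standard (van der Vaart, 1998, Chapter 5).

## 2 General context and methodology

### 2.1 Data and target

Let $D=\delta(X)$ be the score. The predictor $\delta$ is trained on a separate sample and treated as fixed. We observe $n$ independent copies $(D_i,\varepsilon_i)$ of $(D,\varepsilon)$, where $\varepsilon$ is an unbiased signal of the latent bias $\varepsilon^*$. The conditional bias is
$$
B(d)=\mathbb E[\varepsilon^*\mid D=d]=\mathbb E[\varepsilon\mid D=d].
$$
The law $P_D$ has support $[a,b]$. We write $\|\cdot\|$ for the norm of $L^2(P_D)$, and uniqueness of a function is understood up to $P_D$-null sets.

Fix $K\ge1$. For a partition $\mathcal G$ of $[a,b]$ into at most $K$ groups, let $B_{\mathcal G}$ equal the mean of $B$ on each group. The population problem is to maximize between-group heterogeneity,
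$$
\sum_{G\in\mathcal G}P_D(G)\,\mathbb E[\varepsilon^*\mid D\in G]^2=\|B_{\mathcal G}\|^2=\|B\|^2-\|B-B_{\mathcal G}\|^2. \tag{1}
$$
A *$K$-step function* is constant on each cell of a partition of $[a,b]$ into at most $K$ intervals. A *best $K$-step approximation* of $B$ minimizes $\|B-h\|$ over such functions $h$.

### 2.2 The stratification procedure

**Step 1: binning.** Let $K\le M\le n$. Points $a=\ell_0<\dots<\ell_M=b$ define bins $I_j=(\ell_{j-1},\ell_j]$, with $a$ added to $I_1$. For $0<j<M$, there are two conventions:

- With *population bins*, $\ell_j$ is the $j/M$ quantile of $P_D$.
- With *empirical bins*, $\ell_j$ is the $\lceil jn/M\rceil$-th smallest of the $D_i$.

Let $p_j=P_D(I_j)$, and let $N_j$ be the number of observations in $I_j$. We identify a vector $v\in\mathbb R^M$ with the function equal to $v_j$ on $I_j$, so that $\|v\|^2=\sum_jp_jv_j^2$.

**Step 2: sorting and clustering.** Let $\widetilde\gamma_j$ be the average of the $\varepsilon_i$ in bin $j$, or zero if the bin is empty. Let $\widehat\gamma_1\le\dots\le\widehat\gamma_M$ be these averages in increasing order. Split $\{1,\dots,M\}$ into $K$ consecutive blocks so as to minimize the within-block sum of squares of $\widehat\gamma$, breaking ties by any measurable rule. The estimator $\widehat B=\widehat B_{n,M}$ replaces each $\widehat\gamma_j$ by the mean of its block.

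A mean minimizes squared deviations, and a partition with fewer than $K$ blocks can be refined. Hence
$$
\sum_j(\widehat\gamma_j-\widehat B_j)^2\le\sum_j(\widehat\gamma_j-r_j)^2
\quad\text{for every $K$-step function $r$ that is constant on each bin.} \tag{2}
$$

## 3 Consistency of the stratification

### 3.1 The main result

**Proposition 3.1** (Crépon et al., 2026, Proposition 5.1). *Suppose that:*

- *(i) $B:[a,b]\to\mathbb R$ is nondecreasing;*
- *(ii) $\mathbb E[\varepsilon^2]<\infty$;*
- *(iii) $P_D$ has no atoms;*
- *(iv) the bins are population or empirical quantile bins;*
- *(v) $M\to\infty$ and $M^2/n\to0$;*
- *(vi) $B$ has a unique best $K$-step approximation $B_K^*$.*

*Then $\|\widehat B_{n,M}-B_K^*\|\to0$ in probability, and $B_K^*=B_{\mathcal G}$ for a partition $\mathcal G$ that maximizes (1).*

The original statement also requires $B$ to be càdlàg and $D$ to have a density bounded away from zero and infinity. Its proof uses the boundedness of $\varepsilon$ as well. Appendix A needs none of these conditions.

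### 3.2 The number of bins

In the application, $\varepsilon$ is a probability minus an indicator, so $|\varepsilon|\le1$. Much finer grids are then allowed.

**Proposition 3.2.** *Suppose that (i), (iii), (iv) and (vi) hold, and that $|\varepsilon|\le1$.*

- *(a) If $M\to\infty$ and $M/n\to0$, then $\|\widehat B_{n,M}-B_K^*\|\to0$ in probability.*
- *(b) For $K\ge2$ and population bins, there is a law satisfying these assumptions under which this convergence fails whenever $M/n\not\to0$.*

In the example for (b), all job seekers are rational. When the number of observations per bin stays bounded, sorting turns sampling noise into an increasing pattern, which $k$-means reports as heterogeneity.

## 4 Conclusion

The grid requires no separate analysis, because rounding the sorted averages to any $K$ levels already gives a step function on the grid. Steps 1 and 3 of Appendix A use nothing else about how $\widehat\gamma$ is built. They apply to any first stage that is nondecreasing, constant on bins, uniformly bounded with probability tending to one, and consistent in $L^2(P_D)$.

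Like the original result, ours takes the score and $K$ as fixed and assumes that $B$ is monotone. It gives no rate for $\|\widehat B_{n,M}-B_K^*\|$, because Step 3 uses uniqueness only qualitatively.

## Appendix A. Proof of Proposition 3.1

All limits of random quantities are in probability.

**Step 1: Rounding gives a competitor.**

Let $f$ be nondecreasing, and let $h$ take at most $K$ values. Define $r(d)$ as the value of $h$ nearest to $f(d)$, choosing the smaller one in a tie. Then $r$ is nondecreasing and takes at most $K$ values, so it is a $K$-step function. It is constant wherever $f$ is, and
$$
|f-r|\le|f-h|\quad\text{pointwise}. \tag{3}
$$
Take $f=\widehat\gamma$ and $h=B_K^*$, so that (2) applies to $r$. Put $\rho=(\max_jp_j/\min_jp_j)^{1/2}$, which equals $1$ for population bins. By (2) and (3),
$$
\|\widehat\gamma-\widehat B\|\le\rho\,\|\widehat\gamma-r\|\le\rho\,\|\widehat\gamma-B_K^*\|.
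$$
The triangle inequality now gives
$$
\|B-\widehat B\|\le\rho\,\|B-B_K^*\|+(1+\rho)\,\|\widehat\gamma-B\|. \tag{4}
$$

**Step 2: The sorted averages are consistent.**

*Bin sizes.* For population bins, $p_j=1/M$ and $N_j\sim\mathrm{Bin}(n,1/M)$. For empirical bins, $|N_j-n/M|\le1$, and $p_j$ is a sum of $k$ uniform spacings with $|k-n/M|\le2$, so $p_j\sim\mathrm{Beta}(k,n+1-k)$. In both cases $p_j$ and $N_j/n$ have mean $1/M+O(1/n)$ and variance $O(1/(nM))$. Thus, for an absolute constant $C$,
$$
\mathbb E\big[(Mp_j-1)^2\big]+\mathbb E\big[(MN_j/n-1)^2\big]\le CM/n. \tag{5}
$$
Summing over $j$ and using (v) shows that $Mp_j\to1$ and $MN_j/n\to1$ uniformly in $j$. In particular, $\rho\to1$ and $\max_jp_j\to0$.

*Noise.* Let $S_j$ be the sum of the residuals $\varepsilon_i-B(D_i)$ in bin $j$. Given $D_1,\dots,D_n$, the bins are fixed and the residuals are independent and centered. Hence $\mathbb E\sum_jS_j^2\le n\,\mathbb E[\varepsilon^2]$, and
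$$
\eta:=\max_j|S_j|/N_j=O_P(M/\sqrt n)\to0,
$$
where we set $\eta=\infty$ if some bin is empty.

*Sorting.* Since $B$ is nondecreasing,
$$
B(\ell_{j-1})-\eta\le\widetilde\gamma_j\le B(\ell_j)+\eta. \tag{6}
$$
The same bounds hold for $\widehat\gamma_j$, the $j$-th smallest average. Indeed, the first $j$ averages are all at most $B(\ell_j)+\eta$, and the last $M-j+1$ are all at least $B(\ell_{j-1})-\eta$. So $|\widehat\gamma-B|\le\eta+B(\ell_j)-B(\ell_{j-1})$ on $I_j$. These increments of $B$ are nonnegative and sum to $B(b)-B(a)$, which gives
$$
\|\widehat\gamma-B\|\le\eta+\big(B(b)-B(a)\big)\max_j\sqrt{p_j}\to0. \tag{7}
$$

**Step 3: Conclusion.**

Let $\mathcal C$ be the set of $K$-step functions with values in $J=[B(a)-1,\,B(b)+1]$. It is the image of the compact set of thresholds $a=t_0\le\dots\le t_K=b$ and levels $c\in J^K$ under
$$
(t,c)\mapsto\sum_{k=1}^Kc_k\mathbf 1_{(t_{k-1},t_k]}.
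$$
This map is continuous into $L^2(P_D)$ because $P_D$ has no atoms, so $\mathcal C$ is compact. By (6), $\widehat B\in\mathcal C$ whenever $\eta\le1$.

Fix $s>0$. On the compact set $\{h\in\mathcal C:\|h-B_K^*\|\ge s\}$, the continuous function $\|B-h\|-\|B-B_K^*\|$ is positive by (vi). It is therefore at least some $\kappa>0$ there. By (4), (7) and $\rho\to1$,
$$
P\big(\|\widehat B-B_K^*\|\ge s\big)\le P(\eta>1)+P\big(\|B-\widehat B\|\ge\|B-B_K^*\|+\kappa\big)\to0.
$$

Finally, (3) with $f=B$ and $h=B_{\mathcal G}$ gives $\|B-B_K^*\|\le\|B-B_{\mathcal G}\|$ for every partition $\mathcal G$, whether or not its groups are intervals. When $\mathcal G$ consists of the steps of $B_K^*$, we have $B_{\mathcal G}=B_K^*$, because means minimize squared error. This partition therefore maximizes (1). $\square$

**Remark.** Existence in (vi) is automatic. Truncating a step function to $[B(a),B(b)]$ does not increase its distance to $B$, so the minimum over the compact set $\mathcal C$ is global. Without uniqueness, replace $\|h-B_K^*\|$ in Step 3 by the distance from $h$ to the set of best approximations. The same proof shows that $\widehat B$ approaches this set.

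## Appendix B. Proof of Proposition 3.2

**Step 1: Reduction of (a) to the sorted averages.**

By truncation, we may take $|B|\le1$ and $|B_K^*|\le1$ everywhere. Put
$$
|v|_M^2=\frac1M\sum_jv_j^2,\qquad \tau=\sum_j|p_j-1/M|.
$$
The bound (5) holds for all $M\le n$, so $\mathbb E\tau\le\sqrt{CM/n}\to0$.

If $v$ has entries in $[-2,2]$, then $\|v\|^2$ and $|v|_M^2$ differ by at most $4\tau$, so the two norms differ by at most $2\sqrt\tau$. Using this comparison instead of $\rho$ in Step 1 of Appendix A gives
$$
\|B-\widehat B\|\le\|B-B_K^*\|+2\|\widehat\gamma-B\|+4\sqrt\tau.
$$
Step 3 of Appendix A applies with $J=[-1,1]$, and now $\widehat B\in\mathcal C$ always. It remains to show that $\|\widehat\gamma-B\|\to0$.

**Step 2: Consistency of the sorted averages.**

Let $m_j$ be the average of the $B(D_i)$ in bin $j$, or $B(\ell_j)$ if the bin is empty. Then $B(\ell_{j-1})\le m_j\le B(\ell_j)$. So $m$ is nondecreasing and, as in (7),
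$$
\|m-B\|\le2\max_j\sqrt{p_j}\le2\sqrt{1/M+\tau}\to0.
$$
If $j<k$ and $v_j>v_k$, exchanging these two entries lowers $\sum_l(v_l-m_l)^2$ by $2(v_j-v_k)(m_k-m_j)\ge0$. Sorting is a finite sequence of such exchanges, so $|\widehat\gamma-m|_M\le|\widetilde\gamma-m|_M$.

Given the scores, the mean of $(\widetilde\gamma_j-m_j)^2$ is at most $1/N_j$ if $N_j\ge1$, and at most $1$ if $N_j=0$. In either case it is at most $2/(N_j+1)$. Moreover, $\mathbb E[1/(N_j+1)]\le M/n$. For empirical bins this follows from $N_j+1\ge n/M$. For population bins the expectation equals $M\{1-(1-1/M)^{n+1}\}/(n+1)$.

Hence $\mathbb E|\widehat\gamma-m|_M^2\le2M/n$, and
$$
\|\widehat\gamma-B\|\le|\widehat\gamma-m|_M+2\sqrt\tau+\|m-B\|\to0.
$$
This proves (a).

**Step 3: The example for (b).**

Let $D$ be uniform on $[0,1]$, and let $\varepsilon=\pm1/2$ with equal probabilities, independently of $D$. This corresponds to job seekers who all correctly report a probability of one half. Then $B=0$, and its unique best approximation is $B_K^*=0$. If $M/n\not\to0$, pass to a subsequence along which $n/M\to\lambda\in[1,\infty)$.

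Let $\pi$ be the fraction of bins with $\widetilde\gamma_j=1/2$. This is the largest possible value, so $r=\frac12\mathbf 1\{\widehat\gamma=1/2\}$ has at most two steps. Since the bins have equal mass, Pythagoras' identity and (2) give
$$
\|\widehat\gamma\|^2-\|\widehat B\|^2=\|\widehat\gamma-\widehat B\|^2\le\|\widehat\gamma-r\|^2=\|\widehat\gamma\|^2-\pi/4.
$$
A bin holding exactly one observation has average $1/2$ with probability one half. Therefore
$$
\mathbb E\|\widehat B\|^2\ge\frac{\mathbb E\pi}{4}\ge\frac{P(N_1=1)}{8}=\frac{n}{8M}\Big(1-\frac1M\Big)^{n-1}\to\frac{\lambda e^{-\lambda}}{8}>0.
$$
As $\|\widehat B\|\le1/2$, it follows that $\|\widehat B-B_K^*\|$ does not tend to zero in probability. $\square$
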